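# Ensemble Distillation in Federated Learning Matches the Centralized Risk, Not Only Its Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

In distillation based Federated Learning (FL), clients share only their predictions on an unlabeled public dataset. Park, Hong and Hwang (2023) proved that, for kernel ridge regression (KRR), an iterative version of this scheme attains the convergence rate of centralized training. Their theorem needs a public dataset at least comparable in size to all private data together. We strengthen it from rates to risks. If their de-regularization step is kept in the last round and the distillation weight is chosen suitably, the ratio of each client's risk to the centralized risk tends to one. This holds uniformly over bounded targets, for any number of clients, and for heterogeneous data. The public sample size only has to outgrow the maximal degrees of freedom, with no logarithmic factor, and this threshold is sharp for reproducing the centralized model. For the unmodified algorithm, we prove the optimal rate with polynomially fewer public inputs and compute the leading term of the risk. For smooth targets, this term is strictly smaller than that of tuned centralized KRR.

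## 1. Introduction

Federated learning (McMahan et al., 2017) lets clients benefit from each other's data without pooling it. In ensemble distillation (Li & Wang, 2019; Lin et al., 2020), the models also stay with the clients. A server averages their predictions on public inputs, and each client refits to the average and to its own data. How much accuracy does this lose?

Park et al. (2023) answered this question at the level of rates. Consider $m$ clients with independent and identically distributed (IID) data and $n$ samples in total. After infinitely many rounds, their algorithm attains the capacity independent rate of centralized KRR. The theorem needs at least $n/2$ public inputs, and more than $m^{7/3}$ of them. It says nothing about targets that merely belong to the reproducing kernel Hilbert space (RKHS). Park et al. (2024) later obtained capacity dependent rates, up to a logarithm, for another algorithm with fewer public inputs.

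Both results leave an unspecified factor between the federated and centralized risks, although the experiments of Park et al. (2023, Section 6.3) show almost no gap. We determine this factor. Our contributions are the following.

1. We bound, without a logarithmic loss, how well random public inputs represent a function (Section 4).
2. We prove the optimal rate for the original algorithm with far fewer public inputs, finitely many rounds, heterogeneous clients and less smoothness (Corollary 5.3).
3. We show that a one-line change makes each local model asymptotically equivalent to centralized KRR, and we find the public sample size that this requires (Corollary 5.4 and Theorem 5.5).
4. We compute the leading term of the risk for every number of IID clients, with and without the change (Section 5.5).

## 2. Related Works

**Distillation in FL:** Table 1 compares our results with the two closest ones. To our knowledge, the theorem of Park et al. (2024) is the strongest published guarantee in this setting. It also tracks the dependence on a shift of the public distribution, which we treat as a constant.

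*Table 1.* Here $\lambda$ is the ridge parameter and $a\le1$ is defined in Assumption 3.2. The value $a=1$ is always admissible. In the first three rows, $\lambda$ has its rate-optimal value.

| Result | Public inputs | Clients | Guarantee |
|---|---|---|---|
| Park et al. (2023) | at least $\max(n/2,m^{7/3})$ | IID | capacity independent rate |
| Park et al. (2024) | $\lambda^{-1}\log^3n$ | heterogeneous | optimal rate times $\log n$ |
| Corollary 5.3 | $\lambda^{-a}\log n$ | heterogeneous | optimal rate |
| Corollary 5.4 | $\gg\lambda^{-a}$ | heterogeneous | risk ratio tends to 1 |
| Theorem 5.6 | $\gg\lambda^{-a}\log n$ | IID | leading term of the risk |

**Proximal Methods:** A de-regularized round turns out to be a FedProx step (Li et al., 2020) in a metric built from the public data, followed by a projection. Pathak & Wainwright (2020) showed that fixed points of FedProx need not minimize the pooled loss. Su et al. (2023) showed that they can still be statistically accurate. Our analysis shares this viewpoint.

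**Nyström Approximation:** Public inputs act as Nyström centers. Bach (2013) proved a $(1+\epsilon)$ risk comparison for centralized Nyström regression in fixed design, and Rudi et al. (2015) proved optimal rates in random design. Both oversample by a logarithm. Dereziński et al. (2020) compared expected residual projections with resolvents for sub-Gaussian sketches. Our Lemma D.1 is a one-sided comparison of that type for bounded vectors. Its use of rank-one updates in expectation is inspired by Mourtada & Rosasco (2022) and Chen et al. (2025).

**Distillation as Regularization:** Distillation changes the spectral filter of ridge regression (Mobahi et al., 2020), and the change can lower the risk (Dang et al., 2026; Lecoiu et al., 2026). Corollary 5.7 exhibits this effect in the algorithm of Park et al. (2023).

## 3. Backgrounds

### 3.1. Preliminaries and Notations

Let $(x,y)$ have input distribution $\rho$, regression function $f_0$ and conditional variance $\sigma^2(x)$. Let $k$ be a measurable kernel with $k(x,x)\le\kappa^2$ and separable RKHS $\mathbb H$. Write $k_x=k(x,\cdot)$, let $\iota:\mathbb H\to L^2_\rho$ be the embedding, and set $L=\iota^\top\iota$. As in Park et al. (2023), $L$ has eigenvalues $\mu_1\ge\mu_2\ge\dots>0$ whose eigenfunctions $\phi_i$ form an orthonormal basis of $L^2_\rho$.

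We write $\|\cdot\|_\rho$ for the $L^2_\rho$ norm and $\|f\|_T^2=\langle f,Tf\rangle_{\mathbb H}$ for a positive operator $T$. The notation $T\approx_\epsilon T'$ means $(1-\epsilon)T'\preceq T\preceq(1+\epsilon)T'$.

For a sample of size $Q$, $Sf$ is the vector of values of $f$. We normalize the norm on $\mathbb R^Q$ by $\|u\|_2^2=Q^{-1}\sum_i u_i^2$, so that $S^\top u=Q^{-1}\sum_i u_ik_{x_i}$.

**Technical Assumptions:** The first two assumptions hold throughout. The third is used only where stated.

**Assumption 3.1.** $\mathbf E[y^2\mid x]\le M^2$ almost surely.

**Assumption 3.2.** There are $0<s\le a\le1$ and $C_0$ such that, for all $\nu>0$ and $\rho$-almost all $x$,
$$\operatorname{tr}\big(L(L+\nu)^{-1}\big)\le C_0\nu^{-s},\qquad \|k_x\|^2_{(L+\nu)^{-1}}\le C_0\nu^{-a}.$$

**Assumption 3.3.** There are $c_0,\sigma_0>0$ such that $\mu_i\ge c_0i^{-1/s}$ for all $i$ and $\sigma^2(x)\ge\sigma_0^2$.

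Assumption 3.1 follows from the assumptions of Park et al. (2023), and it allows $f_0\notin\mathbb H$. Assumption 3.2 bounds the effective dimension and the maximal degrees of freedom (cf. Bach, 2013; Fischer & Steinwart, 2020). It always holds with $s=a=1$. For a Sobolev space of order $b>d/2$ on $[0,1]^d$, with a density bounded above and below, it holds with $s=a=d/(2b)$.

Unless stated otherwise, $C,c,C_1,\dots$ depend only on $k$, $\rho$, the constants above, and the constant $B$ of Section 4. We take $n\ge3$ and $0<\lambda\le1$.

### 3.2. Kernel Ridge Regression and Its Risk

Let $D$ consist of $n$ IID samples, with label vector $\mathbf y$. Set $L_D=S_D^\top S_D$, $A=L+\lambda$ and $\hat A=L_D+\lambda$. The centralized KRR model and its population version are
$$\hat f=\hat A^{-1}S_D^\top\mathbf y,\qquad f_\lambda=A^{-1}\iota^\top f_0 .$$
Define $\tau_i=\mu_i/(\mu_i+\lambda)$, $f_{0,i}=\langle f_0,\phi_i\rangle_\rho$, $v_i=\mathbf E[\sigma^2(x)\phi_i(x)^2]$, and
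$$\mathcal R=\|f_\lambda-f_0\|_\rho^2+\frac{\lambda^{-s}}n,\qquad \delta=\frac{\log n}{n\lambda^a}.$$
The following expansion is of a standard kind. Appendix A proves it in the form we need.

**Proposition 3.4.** *If $\delta\le c$, then*
$$\Big|\mathbf E\|\hat f-f_0\|_\rho^2-\sum_i\Big((1-\tau_i)^2f_{0,i}^2+\frac{v_i\tau_i^2}n\Big)\Big|\le C\sqrt\delta\,\mathcal R .$$
*Under Assumption 3.3, moreover, $c\mathcal R\le\mathbf E\|\hat f-f_0\|_\rho^2\le C\mathcal R$.*

The result that we improve concerns the output $f^\circ_{j,t}$ of Algorithm 1 below.

**Theorem 3.5** (Park et al., 2023, Theorem 5.5). *Consider $m\ge2$ IID clients with $N=n/m$ samples each and Bernstein-type noise. Suppose $f_0=L^rg_0$ with $g_0\in\mathbb H$ and $0<r\le\frac12$. Let the $N_p$ public inputs be drawn from $\rho$, with an invertible Gram matrix, and let*
$$N_p\ge\max\Big\{\big(m^{\frac{3r+2}{2r^2+2r}}N^{\frac1{2r+2}}\big)^{1/(1-\epsilon)},\,(m-1)N\Big\}$$
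*for a fixed $\epsilon\in(0,\frac12)$. With $\alpha=1/m$ and $\lambda=n^{-1/(2r+2)}$, one has $\mathbf E\|f^\circ_{j,\infty}-f_0\|_\rho=O(n^{-\frac{2r+1}{4r+4}})$.*

## 4. Approximation with Public Inputs

The $N_p$ public inputs are IID and independent of $D$. Their distribution $\tilde\rho$ satisfies $\rho\le B\tilde\rho$ for a constant $B\ge1$. Let $\mathbb H_p$ be the span of their kernel sections, and let $P$ be the orthogonal projection onto it. The predictions of $f$ on the public inputs determine $Pf$ and nothing more, so we first measure how rich $\mathbb H_p$ is.

**Theorem 4.1.** *For every $f\in\mathbb H$ and $N_p^{-1/a}\le\nu\le1$,*
$$\mathbf E\min_{h\in\mathbb H_p}\|f-h\|^2_{L+\nu}\le C\nu^2\|f\|^2_{(L+\nu)^{-1}} .$$

The proof is in Appendix B. For $f=L^rg_0$ with $0\le r\le\frac12$, the theorem gives $\mathbf E\|f-Pf\|_{\mathbb H}=O(N_p^{-r/a})$. Lemma C.13 of Park et al. (2023) gives $O(N_p^{-(1-\epsilon)r})$.

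## 5. KRR with Ensemble Distillation in FL

### 5.1. Problem Formulation

The sample $D$ is split into $D_1,\dots,D_m$, where $m\ge2$ and the sizes $N_j\ge1$ are deterministic. Put $p_j=N_j/n$ and $\bar m=1/\min_jp_j$. For equal sizes, $\bar m=m$. We consider three kinds of partition.

- **(P1)** The sizes are equal and the assignment is fixed in advance. This is the IID case.
- **(P2)** The assignment is an arbitrary function of the inputs.
- **(P3)** The assignment is an arbitrary function of the inputs and the labels.

Let $S_j$ and $S_p$ be the sampling operators of $D_j$ and of the public inputs. Let $\mathbf y_j$ be the labels in $D_j$, and let $K_p$ be the public Gram matrix, with pseudo-inverse $K_p^+$.

**Algorithm 1** (iterative ensemble distillation, with $0<\alpha\le\frac12$)

1. Each client fits KRR with parameter $\lambda$ to its own data and calls the result $f_j$.
2. In each of $t$ rounds:
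   - The server forms the consensus $\mathbf v=\sum_jp_jS_pf_j$.
   - The server de-regularizes it to $\mathbf w=(K_p+N_p\lambda I)K_p^+\mathbf v$.
   - Client $j$ replaces $f_j$ by the minimizer of
$$\alpha\|S_jh-\mathbf y_j\|_2^2+(1-\alpha)\|S_ph-\mathbf w\|_2^2+\lambda\|h\|_{\mathbb H}^2. \tag{1}$$

We denote the output by $f_{j,t}$. If the last round uses $\mathbf v$ in place of $\mathbf w$, we denote it by $f^\circ_{j,t}$. For equal sizes and invertible $K_p$, the latter is exactly the output of Algorithm 2 of Park et al. (2023) with $\lambda_0=\lambda$.

### 5.2. The Limiting Regressor

Define $L_j=S_j^\top S_j$, $L_p=S_p^\top S_p$, and
$$A_j=L_j+\lambda,\qquad V=L_p+\lambda,\qquad b_j=S_j^\top\mathbf y_j,\qquad \beta=\frac\alpha{1-\alpha}.$$
Let $g_t=P\sum_jp_jf_j$ be the consensus function at the start of round $t$.

The vectors $z_j=b_j-A_j\hat f$ measure how far each client disagrees with the centralized model. They satisfy $\sum_jp_jz_j=0$. Set
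$$G_j=(A_j^{-1}+\beta V^{-1})^{-1},\qquad G=\sum_jp_jG_j,\qquad d=\beta\sum_jp_jG_jV^{-1}z_j,$$
$$Z=\beta\sum_jp_j\|z_j\|^2_{V^{-1}},\qquad E_0=\min_{h\in\mathbb H_p}\|\hat f-h\|^2_{\hat A}.$$

**Theorem 5.1.** *Fix any datasets. Let $\theta,\theta'$ satisfy $\beta A_j\preceq\theta V$ for all $j$ and $V\preceq\theta'\hat A$. Then $g_t$ converges to the $G$-orthogonal projection $g$ of $\hat f-G^{-1}d$ onto $\mathbb H_p$, and*
$$\|g_{t+1}-g\|_V\le\Big(1-\frac\beta{(1+\theta)\theta'}\Big)\|g_t-g\|_V, \tag{2}$$
$$\|g-\hat f\|_{\hat A}^2\le(1+\theta)\big(E_0+\|d\|^2_{G^{-1}}\big),\qquad \|d\|_{G^{-1}}^2\le\theta Z, \tag{3}$$
$$\sum_jp_j\|f_{j,\infty}-g\|_V^2\le2\beta\big(Z+\|g-\hat f\|^2_{\hat A}\big). \tag{4}$$

The proof is in Appendix C.1. In the proof of Theorem 3.5, the projection error is multiplied by $1/\alpha=m$, and a very large public dataset has to compensate for it. No such factor appears in (3).

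### 5.3. Comparison with Centralized Training

Define
$$\omega=\min\{N_p\lambda^a,\,1/\delta\},\qquad \Theta=\Big(1+\frac{\log n}\omega\Big)^{1/a}.$$
Thus $\omega$ is the oversampling ratio, and $\Theta$ is bounded once $\omega\ge\log n$. The partition enters through two quantities:
$$\eta=\begin{cases}\alpha\Theta(1+m\delta)&\text{(P1)}\\ \alpha\Theta\bar m&\text{(P2), (P3)},\end{cases}\qquad Z_*=\begin{cases}\alpha\Theta\bar m\,\mathcal R&\text{(P1), (P2)}\\ \eta&\text{(P3)}.\end{cases}$$
Finally, let $\Theta'=\Theta$ if $\tilde\rho\le B\rho$, and $\Theta'=1/\lambda$ otherwise.

**Theorem 5.2.** *There is a constant $C_1$ with the following property. Suppose that $\omega\ge C_1$ and*
$$C_1(1+\eta)\Theta'\alpha^{-1}\log n\le t\le\infty. \tag{5}$$
*Put $\Delta=(1+\eta)^2\big(\omega^{-(1-s)/a}\mathcal R+\eta Z_*\big)$. Then, for every client $j$,*
$$\mathbf E\|f_{j,t}-\hat f\|_\rho^2\le C\Delta,\qquad \mathbf E\|f^\circ_{j,t}-f_0\|_\rho^2\le C\Theta^2(\mathcal R+\Delta).$$

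Appendix C.2 proves this theorem and its two corollaries. The first corollary concerns the original algorithm.

**Corollary 5.3.** *Assume (P1) or (P2). Suppose $\sum_i\mu_i^{-(2r+1)}f_{0,i}^2<\infty$, where $-\frac12<r\le\frac12$ and $2r+1+s>a$. Take*
$$\lambda=n^{-\frac1{2r+1+s}},\qquad \alpha=1/\bar m,\qquad N_p\ge n^{\frac a{2r+1+s}}\log n,$$
*and let $t$ satisfy (5). Then, uniformly in $m$ and $j$,*
$$\mathbf E\|f^\circ_{j,t}-f_0\|_\rho^2=O\big(n^{-\frac{2r+1}{2r+1+s}}\big).$$
*If $\tilde\rho\le B\rho$, then $O(\bar m\log n)$ rounds suffice.*

For $r\ge0$, the smoothness condition says that $f_0=L^rg_0$, and $2r+1+s>a$ is automatic. The rate is then the minimax rate of Caponnetto & De Vito (2007).

Taking $s=a=1$ recovers the conclusion of Theorem 3.5 from only $n^{1/(2r+2)}\log n\le\sqrt n\log n$ public inputs, whatever the number of clients. It also covers $r=0$, which Theorem 3.5 excludes.

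The second corollary is our main result. It requires no smoothness of the target.

**Corollary 5.4.** *Let Assumption 3.3 hold with $s<1$. Consider a sequence of problems in which $\omega\to\infty$, $t$ satisfies (5), and one of the following holds:*

1. *(P1), $\alpha=1/m$ and $\Theta^2(1/m+\delta)\to0$;*
2. *(P1) or (P2), and $\alpha\bar m\Theta\to0$;*
3. *(P3) and $\alpha\bar m\Theta\sqrt n\to0$.*

*Then, uniformly over clients and over targets allowed by Assumption 3.1,*
$$\frac{\mathbf E\|f_{j,t}-\hat f\|_\rho^2}{\mathbf E\|\hat f-f_0\|_\rho^2}\to0,\qquad\text{and hence}\qquad \frac{\mathbf E\|f_{j,t}-f_0\|_\rho^2}{\mathbf E\|\hat f-f_0\|_\rho^2}\to1. \tag{6}$$

The first case keeps the original weight $\alpha=1/m$. It applies, for example, when $m\to\infty$ and $\omega\ge\log n$. In the second case, the weight $\alpha=\bar m^{-1}(\log n)^{-1-1/a}$ works for every $m\ge2$, however slowly $\omega$ diverges.

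### 5.4. Necessary Size of the Public Dataset

No choice of pseudo-labels can relax the condition $N_p\lambda^a\to\infty$.

**Theorem 5.5.** *Assume (P1), Assumption 3.3, $\tilde\rho=\rho$ and $\delta\le c$. Let $\tilde f_j$ minimize (1), where $\mathbf w$ is any measurable function of all private and public data. For each $K>0$ there is $c_K>0$ such that*
$$\mathbf E\|\tilde f_j-\hat f\|_\rho^2\ge c_K\frac{\lambda^{-s}}n-C\delta\mathcal R$$
*in each of the following cases:*

*(a) $N_p\le K\lambda^{-s}$;*

*(b) $N_p\le K\lambda^{-a}$, for a particular pair $(k,\rho)$ that satisfies the assumptions. Such a pair exists for any prescribed $0<s<a\le1$.*

See Appendix C.3 for the proof. With the smoothness and the $\lambda$ of Corollary 5.3, we have $\mathcal R\asymp\lambda^{-s}/n$ and $\delta\to0$. The first limit in (6) is then achievable if and only if $N_p\lambda^a\to\infty$. This holds for every admissible kernel when $a=s<1$, and in the worst case when $a>s$. The lower bound concerns closeness to $\hat f$; it does not say that every other model has a larger risk.

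### 5.5. Exact Risk for Any Number of Clients

We now return to IID clients with the original weight, and allow $m$ to stay bounded.

**Theorem 5.6.** *Assume (P1), $\tilde\rho=\rho$, $\alpha\le1/m$, (5), and $\omega\ge C_2\log n$ for a sufficiently large $C_2$. For a sequence $\ell=(\ell_i)$, put*
$$\mathcal Q(\ell)=\sum_i(1-\ell_i)^2f_{0,i}^2+\frac1n\sum_iv_i\big(\ell_i^2+\alpha^2(m-1)\tau_i^2\big).$$
*Then*
$$\mathbf E\|f_{j,t}-f_0\|_\rho^2=\mathcal Q(\tau)+e_1,\qquad \mathbf E\|f^\circ_{j,t}-f_0\|_\rho^2=\mathcal Q\big(\alpha\tau+(1-\alpha)\tau^2\big)+e_2,$$
*where $|e_1|,|e_2|\le C\big(\omega^{-(1-s)/a}+\omega^{-1}\log n\big)^{1/2}\mathcal R$.*

The errors are $o(\mathcal R)$ when $s<1$ and $\omega/\log n\to\infty$. For $\alpha=1/m$, the model $f_{j,t}$ then has, to leading order, the centralized bias and $1+(m-1)/m^2\le5/4$ times the centralized variance. The original last round applies the ridge filter a second time, which is why we change it in Corollary 5.4. For smooth targets, the second filter is beneficial.

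**Corollary 5.7.** *In the setting of Theorem 5.6, let $\sigma^2(x)$ be a positive constant, and let $\mu_i\sim c_\mu i^{-1/s}$ with $s<1$. Fix $f_0\ne0$ with $\sum_if_{0,i}^2/\mu_i^2<\infty$. Suppose $m\to\infty$, $\alpha=1/m$, $\lambda=un^{-1/(2+s)}$ with $u>0$ fixed, and $N_p\lambda^a/\log n\to\infty$. Then*
$$\frac{\min_u\lim_nn^{\frac2{2+s}}\,\mathbf E\|f^\circ_{j,t}-f_0\|_\rho^2}{\min_u\lim_nn^{\frac2{2+s}}\,\mathbf E\|\hat f-f_0\|_\rho^2}=\Big(\frac{2^s(2-s)(3-s)}6\Big)^{\frac2{2+s}}<1 .$$

Both proofs are in Appendix C.4.

## 6. Illustrative Example

Dataset 2 of Park et al. (2023) uses $k(x,x')=1+\min(x,x')$, uniform inputs on $[0,1]$, Gaussian noise and a target with $r=\frac12$. The RKHS is the first-order Sobolev space, so $s=a=\frac12$ and the optimal $\lambda$ is of order $n^{-2/5}$.

Suppose the local sample size stays fixed as $m$ grows. Theorem 3.5 then asks for more than order $n^{7/3}$ public inputs, and Park et al. (2024) ask for $n^{2/5}\log^3n$. By Corollary 5.4(1), any $N_p\gg n^{1/5}$ reproduces the centralized model. By Theorem 5.5, $N_p=O(n^{1/5})$ does not. With $N_p\gg n^{1/5}\log n$, the ratio in Corollary 5.7 is $(5\sqrt2/8)^{4/5}\approx0.906$.

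## 7. Conclusions

Exchanging predictions on a small public dataset costs nothing in the leading term of the KRR risk, even when the clients are numerous and heterogeneous. We identified the public sample size needed to reproduce the centralized model, and computed the risk of the original algorithm. Our analysis assumes a common kernel, and we do not claim that the number of rounds is optimal.

## A. Details on Section 3

### A.1. Conventions

If $T\approx_\epsilon A$ with $\epsilon\le\frac12$, then $\|A^{1/2}T^{-1}A^{1/2}-I\|\le2\epsilon$. Therefore
$$\|T^{-1}u-A^{-1}u'\|_A\le2\|u-u'\|_{A^{-1}}+2\epsilon\|u'\|_{A^{-1}}. \tag{7}$$

Put $Y=\|\mathbf y\|_2$. Call a random function *tame* if its $\mathbb H$-norm is at most $Cn^C(1+Y)$. We always have $\delta\le1$, so $1/\lambda\le n^{1/a}$. In particular, $\hat f$, $f_\lambda$ and the $b_j$ are tame.

Given the inputs, $Y^2$ has mean at most $M^2$. Consider an event that is determined by the inputs and has probability $O(n^{-\gamma})$. If the constant $\gamma$ is large enough, this event contributes $O(n^{-1-1/a})$ to the expected squared norm of a tame function. We call such terms *negligible*. They are absorbed by our bounds, because $\delta\mathcal R$ and $\omega^{-(1-s)/a}\mathcal R$ are both at least $n^{-1-1/a}$.

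### A.2. Proof of Proposition 3.4

Let $\varrho=f_0-f_\lambda$, so that $\lambda f_\lambda=\iota^\top\varrho$. Define
$$\xi=S_D^\top(\mathbf y-S_Df_0),\qquad \zeta=S_D^\top S_D\varrho-\iota^\top\varrho,\qquad f^\sharp=f_\lambda+A^{-1}\xi .$$
Then $\hat f-f_\lambda=\hat A^{-1}(\xi+\zeta)$, and $f^\sharp$ is tame. Both $\xi$ and $\zeta$ are averages of $n$ centered IID vectors. Hence, for every $\nu>0$,
$$\mathbf E\|\xi\|^2_{(L+\nu)^{-1}}\le\frac{M^2C_0\nu^{-s}}n,\qquad \mathbf E\|\zeta\|^2_{A^{-1}}\le\frac{C_0\lambda^{-a}\|\varrho\|_\rho^2}n. \tag{8}$$

By Lemma D.2, $\hat A\approx_{C\sqrt\delta}A$ with probability at least $1-n^{-\gamma}$. On this event we apply (7), (8) and the inequality $\|S_D(\hat f-f_0)\|_2\le\|S_D\varrho\|_2+\|\hat f-f_\lambda\|_{\hat A}$. The complement is negligible, so
$$\mathbf E\|\hat f-f^\sharp\|_A^2\le C\delta\mathcal R,\qquad \mathbf E\|\hat f-f_\lambda\|_A^2+\mathbf E\|S_D(\hat f-f_0)\|_2^2\le C\mathcal R. \tag{9}$$

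Since $\langle A^{-1}k_x,\phi_i\rangle_\rho=\tau_i\phi_i(x)$, the $i$th coefficient of $f^\sharp$ has mean $\tau_if_{0,i}$ and variance $v_i\tau_i^2/n$. The sum in the proposition therefore equals $\mathbf E\|f^\sharp-f_0\|_\rho^2$, which is at most $C\mathcal R$. The first claim follows from (9) and Minkowski's inequality.

Under Assumption 3.3, $v_i\ge\sigma_0^2$, and $\tau_i\ge c$ for $i\le\lambda^{-s}$. The sum is then at least $c\mathcal R$, which gives the second claim for small $\delta$. ∎

## B. Details on Section 4

**Proof of Theorem 4.1.** For each public input $x_i$, independently draw $J_i\in\{0,1\}$ with $\mathbf P(J_i=1\mid x_i)=B^{-1}\frac{d\rho}{d\tilde\rho}(x_i)$. Then $\mathbf P(J_i=1,\,x_i\in\cdot\,)=\rho/B$. Put $T=L+\nu$ and $\psi_i=J_iT^{1/2}k_{x_i}$. The second moment of $\psi_i$ is $\Sigma=TL/B$.

Let $Q=\lfloor\nu^{-a}\rfloor$, so that $1\le Q\le N_p$. For a small constant $c\le1$, set $u_0=0$ and
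$$\nu_l=(cl)^{-1/a},\qquad u_l=B\nu_l^{-2}\qquad(1\le l\le Q).$$
Since $\nu_l\ge\nu$, every $z\ge0$ satisfies
$$\frac{z+\nu}{\nu_l^2+z(z+\nu)}\le\frac{z+\nu_l}{\nu_l^2+z^2}\le\frac2{z+\nu_l}.$$
Consequently,
$$T(I+u_l\Sigma)^{-1}\preceq2\nu_l^2(L+\nu_l)^{-1}. \tag{10}$$

We check the hypothesis of Lemma D.1. For $1\le l<Q$, (10) and Assumption 3.2 give $\|\psi_i\|^2_{(I+u_l\Sigma)^{-1}}\le2C_0(cl)^{1-2/a}$. Also, $u_{l+1}-u_l\le\frac2aBc^{2/a}(2l)^{2/a-1}$. The product of these bounds is $2^{1+2/a}BC_0c/a$. For $l=0$, the corresponding product is at most $Bc^{2/a}\kappa^2(\kappa^2+1)$. Choose $c$ so that both are at most $\frac12$.

Let $\Pi$ project onto the span of $\psi_1,\dots,\psi_Q$, which lies in $T^{1/2}\mathbb H_p$. Lemma D.1 and (10) give
$$\mathbf E\min_{h\in\mathbb H_p}\|f-h\|_T^2\le\big\langle T^{1/2}f,\mathbf E(I-\Pi)T^{1/2}f\big\rangle\le2\nu_Q^2\|f\|^2_{(L+\nu_Q)^{-1}}.$$
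Finally, $\nu\le\nu_Q\le(2/c)^{1/a}\nu$. ∎

## C. Proofs for Section 5

### C.1. Proof of Theorem 5.1

**The recursion.** We have $S_pS_p^\top=K_p/N_p$ and $P=S_p^\top(S_pS_p^\top)^+S_p$. If $\mathbf v=S_pf$, it follows that $S_p^\top\mathbf v=L_pPf$ and $S_p^\top\mathbf w=VPf$. For invertible $K_p$, this is Lemma C.6 of Park et al. (2023). The normal equations of (1) now read
$$f_{j,t}=g_t+\beta(V+\beta A_j)^{-1}(b_j-A_jg_t),\qquad f^\circ_{j,t}=f_{j,t}-\lambda(V+\beta A_j)^{-1}g_t. \tag{11}$$

The definition of $G_j$ gives
$$V(V+\beta A_j)^{-1}=G_jA_j^{-1}=I-\beta G_jV^{-1}.$$
Substitute $b_j-A_jg_t=z_j-A_j(g_t-\hat f)$ into (11) and average over $j$. Since $\sum_jp_jz_j=0$ and $P$ commutes with $V$,
$$g_{t+1}=g_t-\beta V^{-1}P\big(G(g_t-\hat f)+d\big). \tag{12}$$

**Convergence.** From $\beta V^{-1}\preceq\theta A_j^{-1}$ we get $A_j/(1+\theta)\preceq G_j\preceq A_j$. Also $\beta G_j\preceq V$. Hence
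$$\frac{\hat A}{1+\theta}\preceq G\preceq\hat A,\qquad \frac\beta{(1+\theta)\theta'}V\preceq\beta G\preceq V.$$
After conjugation by $V^{1/2}$, the linear part of (12) on $\mathbb H_p$ is $P(I-\beta V^{-1/2}GV^{-1/2})$. Thus (12) is a contraction, and (2) holds.

**The limit.** The fixed point satisfies $PG(g-\hat f+G^{-1}d)=0$. So $g=\Pi_G(\hat f-G^{-1}d)$, where $\Pi_G$ is the $G$-orthogonal projection onto $\mathbb H_p$. By Pythagoras' theorem,
$$\|g-\hat f\|_G^2=\|(I-\Pi_G)\hat f\|_G^2+\|\Pi_GG^{-1}d\|_G^2\le E_0+\|d\|^2_{G^{-1}}.$$
For every $h$, the Cauchy–Schwarz inequality and $\beta G_j\preceq\theta V$ give
$$\langle d,h\rangle^2\le\|h\|_G^2\sum_jp_j\beta^2\|V^{-1}z_j\|^2_{G_j}\le\theta Z\|h\|_G^2 .$$
This proves (3). Finally, (11) gives
$$\|f_{j,\infty}-g\|_V\le\beta\|z_j-A_j(g-\hat f)\|_{(V+\beta A_j)^{-1}}\le\beta\|z_j\|_{V^{-1}}+\sqrt\beta\,\|g-\hat f\|_{A_j}.$$
Squaring and averaging yields (4). ∎

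### C.2. Proofs of Theorem 5.2 and Its Corollaries

**Step 1: a good event.** Put $\nu=\lambda\omega^{-1/a}$, so that $\nu^{-a}=\min\{N_p,n/\log n\}$. Apply Lemma D.2 to the private inputs at levels $\lambda$ and $\nu$. With probability $1-O(n^{-\gamma})$,
$$\hat A\approx_{1/2}A,\qquad L_D\preceq C(L+\nu). \tag{13}$$

Next apply it to the thinned public inputs of Appendix B, at level $C_3\Theta\lambda$. The parameter $\epsilon$ of the lemma is then at most $C_3^{-a}$. For large $C_3$ we obtain $L_p\succeq L/B-(L+C_3\Theta\lambda)/(2B)$, and therefore
$$A\preceq C\Theta V. \tag{14}$$

Under (P1), the lemma and a union bound over the $m\le n$ clients give
$$A_j\approx_{C(\sqrt{m\delta}+m\delta)}A\quad\text{for all }j. \tag{15}$$
Under (P2) and (P3), we use $A_j\preceq\bar m\hat A$ instead.

If $\tilde\rho\le B\rho$, the lemma also gives $V\preceq C(1+\omega^{-1}\log n)A$. In all cases, $V\preceq(1+\kappa^2/\lambda)\hat A$.

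Let $\mathcal E$ be the event that these operator inequalities hold, and write $\mathbf E'X=\mathbf E[X\mathbf 1_{\mathcal E}]$. This event depends only on the inputs and has probability $1-O(n^{-\gamma})$. On it, Theorem 5.1 applies with $\theta=C\eta$ and $\theta'=C\Theta'$.

**Step 2: reduction to $\mathcal E$ and $t=\infty$.** Since $\beta\le1$, the value $\theta=1+\kappa^2/\lambda$ is always admissible. So $g$ is tame by (3). The initial consensus $g_1=P\sum_jp_jA_j^{-1}b_j$ is tame too. By (2) and (11), all iterates and outputs are tame, uniformly in $t$ and $\alpha$. Thus the complement of $\mathcal E$ is negligible.

On $\mathcal E$, (2) and (5) give $\|g_t-g\|_V\le n^{-\gamma}\|g_1-g\|_V$. The two outputs in (11) are affine in $g_t$, with linear parts $(V+\beta A_j)^{-1}V$ and $(V+\beta A_j)^{-1}L_p$. Both have $V$-norm at most one. The difference from $t=\infty$ is therefore negligible. We now set $t=\infty$ and drop this index.

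**Step 3: the projection error.** The event (13) and the function $\hat f$ are independent of the public inputs. On (13), we have $\hat A\preceq2(\lambda/\nu)(L+\nu)$. Theorem 4.1 then gives
$$\mathbf E[E_0\mid D]\le C\frac\nu\lambda\|\lambda\hat f\|^2_{(L+\nu)^{-1}}.$$
The normal equation of KRR is $\lambda\hat f=\xi+S_D^\top S_D(f_0-\hat f)$. By (13), $\|S_D^\top u\|^2_{(L+\nu)^{-1}}\le C\|u\|_2^2$ for all $u$. Using (8) and (9),
$$\mathbf E'E_0\le C\frac\nu\lambda\Big(\frac{\nu^{-s}}n+\mathcal R\Big)\le C\omega^{-(1-s)/a}\mathcal R. \tag{16}$$

**Step 4: the disagreement.** Let $\mathbf e_j=\mathbf y_j-S_j\hat f$. Then $z_j=S_j^\top\mathbf e_j-\sum_lp_lS_l^\top\mathbf e_l$. A variance is at most a second moment, so
$$Z\le\beta\sum_jp_j\|S_j^\top\mathbf e_j\|^2_{V^{-1}}.$$
Moreover, $\beta\|S_j^\top u\|_{V^{-1}}^2\le\theta\|S_j^\top u\|^2_{A_j^{-1}}\le\theta\|u\|_2^2$. Under (P3), this already gives $Z\le\theta\|\mathbf y-S_D\hat f\|_2^2\le\theta Y^2$.

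Under (P1) and (P2), put $\xi_j=S_j^\top(\mathbf y_j-S_jf_0)$. Splitting $\mathbf e_j$ into noise and estimation error gives
$$Z\le2\beta\sum_jp_j\|\xi_j\|^2_{V^{-1}}+2\theta\|S_D(\hat f-f_0)\|_2^2 .$$
Given all inputs, the partition is fixed and the noise variables are independent and centered. On $\mathcal E$, the conditional mean of the first term is at most
$$2\beta M^2\sum_j\frac{p_j}{N_j}\operatorname{tr}(V^{-1}L_j)\le\frac{C\alpha\bar m\Theta}n\operatorname{tr}(A^{-1}L_D),$$
by (14) and $N_j\ge n/\bar m$. Now use $\mathbf E\operatorname{tr}(A^{-1}L_D)\le C_0\lambda^{-s}$, the bound (9), and $\eta\le2\alpha\bar m\Theta$. In all three cases,
$$\mathbf E'Z\le CZ_*. \tag{17}$$

**Step 5: the local models.** By (3), (16) and (17),
$$\mathbf E'\|g-\hat f\|_{\hat A}^2\le C\Delta/(1+\eta).$$
Under (P1), the clients are exchangeable and $\mathcal E$ is symmetric in them. So $\mathbf E'\|f_j-g\|_V^2$ equals $\mathbf E'$ of the left side of (4). Under (P2) and (P3), $\|f_j-g\|_V^2$ is at most $\bar m$ times that left side. In either case, (4) and (14) give
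$$\mathbf E'\|f_j-g\|_A^2\le C\eta\,\mathbf E'\big(Z+\|g-\hat f\|_{\hat A}^2\big)\le C\Delta .$$
Since $\|\cdot\|_\rho\le\|\cdot\|_A$, and $A\preceq2\hat A$ on $\mathcal E$, the first bound of the theorem follows.

For the second bound, (11) and two applications of (14) give
$$\|f_j-f_j^\circ\|_A^2\le C\Theta\lambda^2\|g\|^2_{V^{-1}}\le C\Theta^2\lambda^2\|g\|^2_{A^{-1}}.$$
Because $\lambda f_\lambda=\iota^\top\varrho$, every $h\in\mathbb H$ satisfies
$$\lambda\|h\|_{A^{-1}}\le\|\varrho\|_\rho+\|h-f_\lambda\|_A. \tag{18}$$
Taking $h=g$ and using (9), we obtain $\mathbf E'\|f_j-f_j^\circ\|_A^2\le C\Theta^2(\mathcal R+\Delta)$. Combine this with the first bound and $\mathbf E\|\hat f-f_0\|_\rho^2\le C\mathcal R$. ∎

**Proof of Corollary 5.3.** Since $0<2r+1\le2$, we have $(1-\tau_i)^2\le(\lambda/\mu_i)^{2r+1}$. Hence $\mathcal R=O(n^{-(2r+1)/(2r+1+s)})$. The condition $a<2r+1+s$ makes $1/\delta$ grow polynomially, so $\omega\ge\log n$ for large $n$. Thus $\Theta$ and $\eta$ are bounded, and $\Delta\le C\mathcal R$. ∎

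**Proof of Corollary 5.4.** In each case, $\eta\to0$ and $\eta Z_*=o(\mathcal R)$. For the third case, this uses $\mathcal R\ge1/n$. Since $s<1$ and $\omega\to\infty$, we get $\Delta=o(\mathcal R)$. Also $\delta\le1/\omega\to0$, so Proposition 3.4 gives the first limit. Minkowski's inequality gives the second. The constants depend on $f_0$ only through $M$. ∎

### C.3. Proof of Theorem 5.5

Condition on $D_j$ and the public inputs. The minimizer of (1) is affine in $\mathbf w$. So $\tilde f_j$ lies in a fixed affine space $h_0+U$, with $\dim U\le N_p$. Let $\Pi^\perp$ be the $L^2_\rho$ projection onto the orthogonal complement of $U$.

At least $n/2$ samples lie outside $D_j$. The conditional covariance of $f^\sharp$ in $L^2_\rho$ therefore dominates $\frac{\sigma_0^2}{2n}\sum_i\tau_i^2\phi_i\otimes\phi_i$. It follows that
$$\mathbf E\|\tilde f_j-f^\sharp\|_\rho^2\ge\mathbf E\|\Pi^\perp(f^\sharp-h_0)\|_\rho^2\ge\frac{\sigma_0^2}{2n}\,\mathbf E\sum_i\tau_i^2\|\Pi^\perp\phi_i\|_\rho^2. \tag{19}$$

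**(a)** The numbers $1-\|\Pi^\perp\phi_i\|_\rho^2$ lie in $[0,1]$ and sum to at most $N_p$. So the sum in (19) is at least $\sum_{i>N_p}\tau_i^2$. The first $\lceil\lambda^{-s}\rceil$ indices beyond $N_p$ are at most $(K+2)\lambda^{-s}$. By Assumption 3.3, each has $\tau_i\ge c_K$.

**(b)** Take the input space $\mathbb N$, with $\rho(\{i\})=\rho_i\propto i^{-a/s}$ and $k(i,l)=\rho_i^{1/a-1}\mathbf 1_{\{i=l\}}$. Then $\mu_i=\rho_i^{1/a}\asymp i^{-1/s}$, and
$$\|k_i\|^2_{(L+\nu)^{-1}}=\frac{\mu_i^{1-a}}{\mu_i+\nu}\le\nu^{-a}.$$
Since $s<1$, the assumptions on the kernel hold.

All covariance operators are diagonal here, so $\Pi^\perp\phi_i=\phi_i$ whenever $i$ is not a public input. There are at least $\lambda^{-s}$ indices with $\lambda^{-s}<i\le3\lambda^{-s}$. Each has $\tau_i\ge c$ and $\rho_i\le\min\{\frac12,\lambda^a\}$. Each is therefore absent from the public dataset with probability $(1-\rho_i)^{N_p}\ge e^{-2K}$.

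In both cases, (19) is at least $c_K\lambda^{-s}/n$. To finish, use (9) and
$$\|\tilde f_j-\hat f\|_\rho^2\ge\tfrac12\|\tilde f_j-f^\sharp\|_\rho^2-\|\hat f-f^\sharp\|_\rho^2 .\qquad∎$$

### C.4. Proofs of Theorem 5.6 and Corollary 5.7

Put $\delta_p=\omega^{-1}\log n$, so that $\delta\le\delta_p\le1/C_2$. Put $\epsilon_*=\omega^{-(1-s)/a}+\delta_p$. Here $\Theta$ and $\eta$ are bounded, and $\mathbf E'Z\le C\mathcal R$.

By Lemma D.2, we may add $V\approx_{C\sqrt{\delta_p}}A$ to the definition of $\mathcal E$. As before, it suffices to work on $\mathcal E$ with $t=\infty$.

**Step 1: the consensus.** We claim that $\|d\|^2_{G^{-1}}\le C\delta_pZ$. Fix a small constant $c_1$.

If $m\delta_p>c_1$, then $\theta\le C(1/m+\delta)\le C\delta_p$, and the claim follows from (3).

If $m\delta_p\le c_1$, then (15) and the bound on $V$ give $A_j\approx_\epsilon A$ and $V\approx_\epsilon A$, with $\epsilon=C\sqrt{m\delta_p}\le\frac12$. Hence $G_j\approx_\epsilon(1-\alpha)A$. Because $\sum_jp_jz_j=0$,
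$$d=\beta\sum_jp_j\big(G_j-(1-\alpha)A\big)V^{-1}z_j .$$
So $\|d\|^2_{G^{-1}}\le C\epsilon^2\beta Z\le C\delta_pZ$, since $m\beta\le2$. This proves the claim.

Together with (3), (9) and (16), the claim gives
$$\mathbf E'\|g-f^\sharp\|_A^2\le C\epsilon_*\mathcal R. \tag{20}$$

**Step 2: the last round.** Let $F$ be either output. Set $\chi=0$ for $F=f_j$ and $\chi=1$ for $F=f_j^\circ$. Put $T_j=\alpha A_j+(1-\alpha)V$. By (15) and $\alpha m\le1$,
$$\alpha\|A^{-1/2}(A_j-A)A^{-1/2}\|\le C\sqrt\delta,\qquad T_j\approx_{C\sqrt{\delta_p}}A. \tag{21}$$
Equation (11) says that $F=g+T_j^{-1}q$, where
$$q=\alpha(b_j-A_jg)-\chi(1-\alpha)\lambda g .$$
We compare $q$ with
$$q^\sharp=\alpha(\xi_j-\xi)-\chi(1-\alpha)\lambda f^\sharp .$$

Let $\zeta_j=S_j^\top S_j\varrho-\iota^\top\varrho$. Since $b_j-A_jf_\lambda=\xi_j+\zeta_j$,
$$q-q^\sharp=\alpha\zeta_j-\alpha(A_j-A)A^{-1}\xi-\big(\alpha A_j+\chi(1-\alpha)\lambda\big)(g-f^\sharp).$$
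As in (8), $\alpha^2\mathbf E\|\zeta_j\|^2_{A^{-1}}\le C\alpha^2m\delta\mathcal R$. The other two terms are controlled by (8), (20) and (21). Thus $\mathbf E'\|q-q^\sharp\|^2_{A^{-1}}\le C\epsilon_*\mathcal R$.

The vectors $\xi_1,\dots,\xi_m$ are centered and IID, with average $\xi$. Therefore $\xi_j-\xi$ is uncorrelated with $\xi$ and has $m-1$ times its covariance. With (8) and (18), this gives $\mathbf E\|q^\sharp\|^2_{A^{-1}}\le C\mathcal R$.

Now (7), (20) and (21) imply $\mathbf E\|F-F^\sharp\|_\rho^2\le C\epsilon_*\mathcal R$, where
$$F^\sharp=f^\sharp+A^{-1}q^\sharp=\big(I-\chi(1-\alpha)\lambda A^{-1}\big)f^\sharp+\alpha A^{-1}(\xi_j-\xi).$$
The complement of $\mathcal E$ is negligible here because $F^\sharp$ is tame.

**Step 3: the risk.** Put $\ell_i=\tau_i\big(1-\chi(1-\alpha)(1-\tau_i)\big)$. This equals $\tau_i$ for $\chi=0$ and $\alpha\tau_i+(1-\alpha)\tau_i^2$ for $\chi=1$. The $i$th coefficient of $F^\sharp$ has mean $\ell_if_{0,i}$ and variance $v_i(\ell_i^2+\alpha^2(m-1)\tau_i^2)/n$. So $\mathbf E\|F^\sharp-f_0\|_\rho^2=\mathcal Q(\ell)\le C\mathcal R$. Minkowski's inequality completes the proof. ∎

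**Proof of Corollary 5.7.** The errors in Proposition 3.4 and Theorem 5.6 are $o(n^{-2/(2+s)})$. Let $R^2=\sum_if_{0,i}^2/\mu_i^2$.

For the original output, $1-\ell_i=(1-\tau_i)(1+(1-\alpha)\tau_i)$. By dominated convergence, its squared bias is asymptotic to $4R^2\lambda^2$. For $\hat f$, the squared bias is asymptotic to $R^2\lambda^2$.

For $l\in\{2,3,4\}$, a Riemann sum gives
$$\sigma^2\lambda^s\sum_i\tau_i^l\to I_l:=\sigma^2c_\mu^s\int_0^\infty\frac{dz}{(1+z^{1/s})^l}=\sigma^2c_\mu^s\,\frac{s\,\Gamma(s)\Gamma(l-s)}{\Gamma(l)} .$$
Since $\alpha\to0$ and $\alpha^2(m-1)\to0$, the two rescaled risks converge to $4R^2u^2+I_4u^{-s}$ and $R^2u^2+I_2u^{-s}$.

The minimum of $Xu^2+Iu^{-s}$ over $u>0$ equals $X^{s/(2+s)}I^{2/(2+s)}$ times a function of $s$ alone. The formula follows from $I_4/I_2=(2-s)(3-s)/6$. Finally, $2^s(1-\frac s2)(1-\frac s3)\le e^{s(\log2-5/6)}<1$. ∎

## D. Auxiliary Lemmas

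**Lemma D.1.** *Let $\psi_1,\dots,\psi_Q$ be bounded IID vectors in a separable Hilbert space, with $\Sigma=\mathbf E\,\psi_1\otimes\psi_1$. Let $\Pi$ be the orthogonal projection onto their span. Suppose that $0=u_0<\dots<u_Q$ satisfy*
$$(u_{l+1}-u_l)\|\psi_1\|^2_{(I+u_l\Sigma)^{-1}}\le\tfrac12\quad\text{almost surely},\qquad0\le l<Q.$$
*Then $\mathbf E(I-\Pi)\preceq(I+u_Q\Sigma)^{-1}$.*

*Proof.* We replace the random vectors by their second moment, one at a time. Put $b=2u_Q$ and
$$T_l=I+u_l\Sigma+b\sum_{i>l}\psi_i\otimes\psi_i .$$
Then $I-\Pi\preceq T_0^{-1}$ and $T_Q=I+u_Q\Sigma$. It suffices to show that $\mathbf ET_l^{-1}\preceq\mathbf ET_{l+1}^{-1}$.

Write $\psi=\psi_{l+1}$, $w=u_{l+1}-u_l$ and $H=T_l-b\,\psi\otimes\psi$. The operator $H$ is independent of $\psi$ and dominates $I+u_l\Sigma$. Hence $b^{-1}+\|\psi\|^2_{H^{-1}}\le1/w$. The Sherman–Morrison formula gives
$$T_l^{-1}=H^{-1}-\frac{H^{-1}(\psi\otimes\psi)H^{-1}}{b^{-1}+\|\psi\|^2_{H^{-1}}}\preceq H^{-1}-wH^{-1}(\psi\otimes\psi)H^{-1}.$$
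Average over $\psi$, and apply $I-X\preceq(I+X)^{-1}$ with $X=wH^{-1/2}\Sigma H^{-1/2}$. This gives
$$\mathbf E[T_l^{-1}\mid H]\preceq H^{-1}-wH^{-1}\Sigma H^{-1}\preceq(H+w\Sigma)^{-1}=T_{l+1}^{-1}.\qquad∎$$

The last lemma is a standard consequence of the operator Bernstein inequality.

**Lemma D.2.** *Let $(J_i,x_i)$, $i\le Q$, be IID with $J_i\in\{0,1\}$ and $\mathbf P(J_i=1,\,x_i\in\cdot\,)\le B\rho$. Put $\hat\Sigma=Q^{-1}\sum_iJ_i\,k_{x_i}\otimes k_{x_i}$. Let $\nu\ge n^{-1/a}$ and $\epsilon=\nu^{-a}Q^{-1}\log n$. For every $\gamma>0$, with probability at least $1-n^{-\gamma}$,*
$$\|(L+\nu)^{-1/2}(\hat\Sigma-\mathbf E\hat\Sigma)(L+\nu)^{-1/2}\|\le C_\gamma(\sqrt\epsilon+\epsilon).$$

*Proof.* We use the following inequality (Tropp, 2015, Theorem 7.7.1; see Minsker, 2017, for the passage to Hilbert spaces). Let $X_i$ be independent, centered, self-adjoint Hilbert–Schmidt operators with $\|X_i\|\le U$ and $\sum_i\mathbf EX_i^2\preceq W$. For $z\ge\|W\|^{1/2}+U/3$,
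$$\mathbf P\Big(\Big\|\sum_iX_i\Big\|>z\Big)\le14\,\frac{\operatorname{tr}W}{\|W\|}\exp\Big(-\frac{z^2/2}{\|W\|+Uz/3}\Big).$$

Let $X_i$ be the centered version of $J_i(L+\nu)^{-1/2}(k_{x_i}\otimes k_{x_i})(L+\nu)^{-1/2}$. By Assumption 3.2, we may take $U=C_0\nu^{-a}$ and $W=QUB\,L(L+\nu)^{-1}$. Then $\|W\|\le QUB$, and
$$\frac{\operatorname{tr}W}{\|W\|}\le\kappa^2\Big(\frac1\nu+\frac1{\mu_1}\Big)\le Cn^{1/a}.$$
Choose $z=C_\gamma(\sqrt{QU\log n}+U\log n)$ with $C_\gamma$ large, and divide by $Q$. ∎
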